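# Contextual Reliability Without Learning the Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can be reliable in one context and spurious in another. Ghosal et al. proposed to handle this by annotating the non-spurious features of some training points and learning to predict the annotations. This presumes that the contexts are simple enough to learn. We show that no assumption on the contexts is needed. Suppose that features take $q$ values, each annotation names at most $s$ of them, and all other features may change arbitrarily at test time. For binary labels and **every** distribution, our algorithm comes within $\varepsilon$ of the best worst-group robust error of **any** predictor. It uses $\tilde O(\Lambda^s/\varepsilon^2)$ annotations per group, where $\Lambda=(1+\sqrt{q-1})^2$, and time polynomial in the sample size. Neither bound depends on the number of features or contexts. The base $\Lambda$ is optimal, even with unlimited unannotated labeled data. We also show that $O(\Lambda^s)$ test-time questions to an expert suffice to avoid all errors on an adversarial stream, and that learning remains possible when annotators omit relevant features at random.

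## 1 Introduction

Models often fail after deployment because they rely on the wrong features, and which features are wrong can depend on the input. Heart rate is useful evidence of infection in most patients, but it may mislead when a pacemaker controls it. Ghosal, Setlur, Brown, Dragan and Raghunathan [1] call this problem *contextual reliability*. Their method, Explicit Non-spurious feature Prediction (ENP), collects expert annotations of the non-spurious features, trains a model to predict them, and hides the other features from the target model. They analyze ENP for two Gaussian contexts. They note that it depends on learning a good feature predictor, and they leave more complex contexts and test-time experts to future work.

That dependence is a serious one. There may be more contexts than training points. An annotator may choose unpredictably among several valid explanations. The feature predictor also sees the spurious features, so it is exposed to the very shifts it is meant to prevent.

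What do feature annotations guarantee when nothing is known about the contexts? We show that short annotations suffice on their own. If each names at most $s$ features, the optimal robust error can be approached at a cost that depends on the problem only through $s$ and the alphabet size $q$. There is no hypothesis class, noise model or optimization oracle, and the feature set may be infinite. For fixed $q$, binary labels and optimal error at most $\eta$, the number of annotations needed for excess error $\varepsilon$ is

$$(1+\sqrt{q-1})^{2s}\cdot\frac{\eta+\varepsilon}{\varepsilon^2},$$

up to factors polynomial in $s$ and $\log(1/\varepsilon)$. Our algorithm attains this in time polynomial in the sample size.

The algorithm, *Mask-and-Vote*, never predicts a context or an annotation. It stores a few annotated examples, erases features of the test input at random, and votes whenever the stored examples that still match agree on the label. The same construction bounds the number of test-time expert interventions and handles incomplete annotations. It also gives ENP a provably robust first stage.

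## 2 Related Works

**Learning from feature feedback.** In discriminative feature feedback, a teacher answers each mistake with one distinguishing feature. With $M$ latent components the optimal mistake bound is $\Theta(M^2)$ [3, 4], and the noise-tolerant guarantees also depend on $M$ [4, 5]. Bar Oz, Lechner and Sabato [6] replace $M$ by a dimension of a given class of teachers. Restriction access [7] permits learning a DNF in time polynomial in its size. Our feedback differs from these, and we assume no small representation or teacher class. Boros, Ibaraki and Makino [8] study *robust extensions* of partially specified examples, which is the consistency problem for our loss.

**Robust learning.** VC classes are robustly learnable [9], and the optimal rates were recently shown to be linear in the VC dimension [10, 11]. Those algorithms call a robust empirical risk minimizer. A class that is competitive on all our distributions must contain every function of one feature, so its VC dimension is infinite when the feature set is. Aaronson, Lee and Li [12] prove out-of-distribution guarantees for hypotheses that use few features globally. Here the relevant features vary with the input.

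**Techniques.** Pruning conflicting examples through a vertex cover comes from nonparametric classification [13, 14], and we prove generalization by sample compression [15]. Random ablation has been used to certify robustness to sparse attacks [16]. Our counting argument descends from the set-pair inequalities of Bollobás [17] and Tuza [18] and their algorithmic use in representative families [19]. For Boolean features it is related to Bshouty's monotone theory [20], Rossman's closure under random noise [21], and decision list compression [22]. We add a coupling that controls all shifts of an example by one efficiently estimable probability, with the optimal base for every alphabet.

## 3 The Setting of Reliability from Annotations

**Preliminaries.** Let $\Phi$ be a countable set of features with values in $[q]$, where $q\ge2$. Inputs lie in $\mathcal X=[q]^\Phi$ and labels in a countable set $\mathcal Y$. A *literal* is a pair $(i,a)\in\Phi\times[q]$, and we identify an input with its set of literals. A *pattern* is a set of at most $s$ literals on distinct features. Two patterns are *compatible* if they agree on the features they share, that is, if some input contains both.

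**Feature annotations.** An annotated point is a triple $(x,\mathcal N,y)$ with $\mathcal N\subseteq\Phi$ and $|\mathcal N|\le s$. We retain the *example* $e=(A,y)$, where $A$ is the restriction of $x$ to $\mathcal N$. The annotation claims that changing features outside $\mathcal N$ should not change the label, as with the causal-agent labels for driving in [2]. It should therefore include any cue that identifies the context. The claim is allowed to be false. Corollary 5.6 treats the masks of [1], which can be large and need not include the cues.

**Reliable performance.** The robust loss of a predictor $h:\mathcal X\to\mathcal Y$ is

$$\ell(h;A,y)=\mathbf 1\{h(x')\ne y\text{ for some input }x'\supseteq A\}.$$

Let $\mathsf P_1,\dots,\mathsf P_K$ be arbitrary distributions of annotated points, one for each observed group. Each may mix any number of latent contexts, and $K=1$ is allowed. For a finite mixture $\mu$ of predictors, define

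$$\mathrm{Err}(\mu)=\max_{k\in[K]}\ \mathbb E_{h\sim\mu}\,\mathbb E_{e\sim\mathsf P_k}\,\ell(h;e),\qquad \mathrm{OPT}=\inf_\mu\mathrm{Err}(\mu).$$

The infimum is over mixtures of *all* functions $\mathcal X\to\mathcal Y$.

Two examples *clash* if their patterns are compatible and their labels differ. Every predictor has loss one on at least one of two clashing examples. Conversely, a clash-free set of examples has a predictor of loss zero: give each input the label of any listed pattern that it contains.

### 3.1 The Need to Look Beyond Contexts

Let $f$ be an AND of $s$ disjoint ORs, each of $s$ Boolean features. A positive input is explained by one true feature from each OR, and a negative input by one false OR. So annotations of size $s$ suffice. But $s^s$ different annotations are required, and treating each as a separate context is expensive.

Nor can a feature predictor produce short annotations while ignoring what it discards. Suppose that the features in $g(x)$ determine $f(x)$, and that $g(x')=g(x)$ whenever $x'$ agrees with $x$ on $g(x)$. The resulting subcubes partition the input space. The number of positive inputs, $(2^s-1)^s$, is odd, so some subcube is a single point. On that input, $g$ keeps all $s^2$ features.

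The method below stores $O(4^s)$ examples on this problem.

## 4 How to Use Annotations Without Predicting Them?

Throughout, let

$$\kappa=\frac1{1+\sqrt{q-1}},\qquad \Lambda=\kappa^{-2},\qquad \theta=\kappa^s,\qquad D=\Lambda^s=\theta^{-2}.$$

### 4.1 Random Masks

A *memory* $F$ is a finite set of examples. A set $U$ of literals retrieves the labels

$$Y_F(U)=\{b:(B,b)\in F,\ B\subseteq U\}.$$

We call $U$ *open to $y$* if $y\notin Y_F(U)$ and $|Y_F(U)|\le1$. Openness is preserved when $U$ or $F$ shrinks.

A *random mask* $R\subseteq\Phi$ contains each feature independently with probability $\kappa$. The masked input is

$$V(x,R)=x\cup\{(i,a):i\notin R,\ a\in[q]\}.$$

Thus a feature outside $R$ matches every value.

Training uses a second random set of literals, $W$. Independently for each feature $i$, the set $W_i$ of its included values is

$$W_i=\begin{cases}[q]&\text{with probability }\kappa(1-\kappa),\\ \emptyset&\text{with probability }\kappa(1-\kappa),\\ \{a\}&\text{with probability }\kappa^2,\text{ for each }a\in[q].\end{cases}$$

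These probabilities sum to one because $2\kappa+(q-2)\kappa^2=1$. The *novelty* of an example is

$$u_F(A,y)=\Pr[\,W\text{ is open to }y\mid A\subseteq W\,].$$

It can be estimated by sampling, since the conditional law is a product distribution and only features occurring in $F$ matter.

### 4.2 Mask-and-Vote

The input consists of $s$, $q$, a confidence parameter $\delta$, and $m$ independent examples from each group, listed as $e_1,\dots,e_{Km}$.

**Step one: Remove clashes.** Solve the linear program

$$\min_{z\in[0,1]^{Km}}\ \max_k\frac1m\sum_{j\text{ in group }k}z_j\quad\text{subject to}\quad z_j+z_l\ge1\ \text{ whenever }e_j,e_l\text{ clash}.\tag{1}$$

If $\mathcal Y=\{1,2\}$, take $\tau$ uniform in $(0,1)$. Keep the label-1 examples with $z_j<\tau$ and the label-2 examples with $z_j<1-\tau$. At most $Km+1$ kept sets have positive probability. Run the next two steps on each, and output the corresponding mixture. For larger label sets, use the single kept set $\{e_j:z_j<1/2\}$.

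**Step two: Select a memory.** Start with $F=\emptyset$ and scan the kept examples once. Estimate each novelty $u_F(e)$ to within $\theta/8$, and add $e$ to $F$ if the estimate exceeds $3\theta/8$.

**Step three: Vote over masks.** Draw and fix random masks $R_1,\dots,R_T$, with $T$ as in Lemma A.2. On input $x$, mask $t$ votes for $y$ if $Y_F(V(x,R_t))=\{y\}$. It abstains if it retrieves no label or several labels. Predict the label with the most votes, breaking ties by a fixed rule.

## 5 Analysing Mask-and-Vote

We state the results here and prove them in the appendix. Running times count a comparison of feature names or labels, and a biased coin flip, as one operation.

**Short annotations suffice for every distribution.** Our main result bounds the excess robust error as though we were learning a class of dimension about $D$, although the comparison is with all predictors.

**Theorem 5.1 (reliability for every distribution).** *There is an absolute constant $C$ such that the following holds for all $\Phi$, $\mathcal Y$ and $\mathsf P_1,\dots,\mathsf P_K$. Let $\Gamma=D\ln(2Km)+\ln(1/\delta)$. Mask-and-Vote runs in time $\mathrm{poly}(D,K,m,\ln(1/\delta))$, as does each prediction. With probability at least $1-\delta$, its output satisfies*

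$$\mathrm{Err}(\hat\mu)\le c\cdot\mathrm{OPT}+C\left(\sqrt{\frac{\mathrm{OPT}\cdot\Gamma}{m}}+\frac\Gamma m\right),$$

*where $c=1$ for binary labels and $c=2$ otherwise. When $K=1$, the output can be taken to be a single predictor.*

For example, take $d$ Boolean features and a decision tree of depth $O(\log d)$. Let the annotator supply any set of $O(\log d)$ features that determines the tree's output, possibly padded with irrelevant ones. Theorem 5.1 matches the tree's error to within $\varepsilon$ in polynomial time, under any input distribution and any label noise. From labels alone, the statistical query complexity is $d^{\Omega(\log d)}$ even for uniform noiseless data [23].

With many labels, the factor 2 is optimal for efficient algorithms under the Unique Games Conjecture (Proposition B.1).

**The rate is optimal, even with free labels.** One might hope that unannotated labeled data could replace most annotations. In the worst case it cannot improve the base $\Lambda$ or the rate in $m$.

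**Theorem 5.2 (annotation lower bound).** *Let $s\ge2$, $|\Phi|\ge2s$, $K=1$, $\mathcal Y=\{1,2\}$, $m\ge1$ and $\eta\in[0,1]$. Put $r=\Lambda^{s-1}/(2s^2m)$. There is a family of distributions, all with $\mathrm{OPT}\le\eta$ and the same law of $(x,y)$, such that every learner given this law and $m$ annotated points has, on some member,*

$$\mathbb E[\mathrm{Err}(\hat\mu)]-\mathrm{OPT}\ \ge\ \tfrac1{32}\min\{1,\max\{r,\sqrt{\eta r}\}\}.$$

**A bounded number of interventions prevents every error.** Consider a stream $x_1,x_2,\dots$, possibly chosen adaptively. Its labels are given by an unknown function $f$, and each $x_t$ contains a pattern $A_t$ with $\ell(f;A_t,f(x_t))=0$. In each round the learner either predicts, or asks an expert and receives $(A_t,f(x_t))$. This is the "knows what it knows" protocol [24] with annotations.

**Theorem 5.3 (test-time interventions).**

1. *There is a learner that, with probability at least $1-\delta$, never errs and asks at most $4\Lambda^s$ times on the entire stream. On this event, round $t$ takes time $\mathrm{poly}(D,\ln(t/\delta))$.*
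2. *If $|\Phi|\ge2s$, every deterministic error-free learner asks at least $\Lambda^s/(s+1)^2$ times on some stream with binary labels.*
3. *For $q=2$, binary labels and $|\Phi|\ge2s$, the optimal worst-case number of questions for deterministic error-free learners is exactly $\binom{2s}{s}$.*

**Annotators may overlook relevant features.** An incomplete annotation falsely declares a relevant feature spurious. Random omissions can be overcome even when almost every annotation is incomplete.

**Theorem 5.4 (random omissions).** *Let $K=1$ and $\mathrm{OPT}=0$. Suppose that each literal of each annotation is reported independently with known probability $\lambda>0$. Using $\mathrm{poly}(D,\lambda^{-s},1/\varepsilon,\ln(1/\delta))$ examples and time, one can find a predictor with $\mathrm{Err}(h)\le\varepsilon$, with probability at least $1-\delta$. The error is measured with the complete annotations.*

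### 5.1 Consequences for Contextual Reliability

**Latent contexts.** When $K=1$, a predictor with $\mathrm{Err}(h)\le\varepsilon p$ has robust error at most $\varepsilon$ on every event of probability at least $p$. So if $\mathrm{OPT}=0$, then $\tilde O(D/(\varepsilon p))$ annotations control all such contexts at once, without context labels.

**Real-valued features.** A single known context with $s$ features already has VC dimension $q^s$. In comparison,

$$D=(q+2\sqrt{q-1})^s\le q^se^{2s/\sqrt q}.$$

Once $q\ge s^2$, arbitrarily many unknown contexts therefore cost only a logarithmic factor more than one known context. Quantizing real features leads to this regime.

**Corollary 5.5 (real-valued features).** *Let $\mathcal X=[0,1]^\Phi$ and $0<\gamma<1$. Let $\mathrm{OPT}_\gamma$ be the optimal error when each annotated feature may also move by $\gamma$. Theorem 5.1 holds with $q=\lceil1/\gamma\rceil$ and $\mathrm{OPT}_\gamma$ in place of $\mathrm{OPT}$.*

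**A reliable first stage for ENP.** The exponential cost need only be paid for the cues that identify the context. Let the input be $(x,v)$, where $x\in[q]^\Phi$ and $v\in\mathbb R^n$. The non-spurious coordinates of $v$ form a set $G(x)$ of any size. Each annotation gives $G(x)$ and at most $s$ features of $x$ whose values determine it.

**Corollary 5.6 (robust ENP).** *From $\tilde O(D/\varepsilon)$ annotations, Mask-and-Vote learns a feature predictor $g$ with the following property, with high probability. For any target model that sees only a mask and the coordinates of $v$ it selects, the robust error using $g$ is at most $\varepsilon$ plus the ordinary error using $G$. The shift may change all unannotated features of $x$ and all coordinates of $v$ outside $G(x)$.*

## 6 Conclusion

Short feature annotations make contextual reliability learnable however complicated the contexts are. Their length determines the cost, whose exponential base is $(1+\sqrt{q-1})^2$.

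The guarantee is useful when the annotations, cues included, are short and nearly sufficient. Otherwise $D$ or $\mathrm{OPT}$ is large, and Theorem 5.2 shows that long annotations require further assumptions. We have not evaluated the method experimentally. Two questions remain open: whether Theorem 5.4 extends to error $\mathrm{OPT}+\varepsilon$, and the exact number of interventions for $q>2$.

## References

[1] G. Ghosal, A. Setlur, D. S. Brown, A. D. Dragan, A. Raghunathan. Contextual reliability: When different features matter in different contexts. ICML, 2023.

[2] R. Roelofs et al. CausalAgents: A robustness benchmark for motion forecasting using causal relationships. Preprint, 2022.

[3] S. Dasgupta, A. Dey, N. Roberts, S. Sabato. Learning from discriminative feature feedback. NeurIPS, 2018.

[4] S. Dasgupta, S. Sabato. Robust learning from discriminative feature feedback. AISTATS, 2020.

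[5] S. Sabato. Improved robust algorithms for learning with discriminative feature feedback. AISTATS, 2023.

[6] O. Bar Oz, T. Lechner, S. Sabato. Discriminative feature feedback with general teacher classes. arXiv:2510.07245.

[7] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS, 2012.

[8] E. Boros, T. Ibaraki, K. Makino. Logical analysis of binary data with missing bits. Artificial Intelligence, 1999.

[9] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[10] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026.

[11] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[12] S. Aaronson, L. L. Lee, J. Li. Sparsity and out-of-distribution generalization. arXiv:2603.07388.

[13] L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. IEEE Trans. Inf. Theory, 2014.

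[14] Y.-Y. Yang, C. Rashtchian, Y. Wang, K. Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. AISTATS, 2020.

[15] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.

[17] B. Bollobás. On generalized graphs. Acta Math. Acad. Sci. Hungar., 1965.

[18] Z. Tuza. Inequalities for two set systems with prescribed intersections. Graphs Combin., 1987.

[19] F. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. J. ACM, 2016.

[20] N. Bshouty. Exact learning Boolean functions via the monotone theory. Inf. Comput., 1995.

[21] B. Rossman. The monotone complexity of $k$-clique on random graphs. SIAM J. Comput., 2014.

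[22] S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. STOC, 2020.

[23] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[24] L. Li, M. Littman, T. Walsh. Knows what it knows: A framework for self-aware learning. ICML, 2008.

[25] P. Frankl. An extremal problem for two families of sets. European J. Combin., 1982.

[26] P. Austrin, S. Khot, M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. Theory of Computing, 2011.

## Appendix Outline

Appendix A proves the properties of masks and memories. Appendix B proves the results of Section 5.

## A Additional details for the method in Section 4

**Lemma A.1 (masks and novelty).** *Let $F$ be a memory, $(A,y)$ an example, and $x\supseteq A$ an input.*

*(a) If $(A,y)$ clashes with no member of $F$, then $\Pr_R[Y_F(V(x,R))\subseteq\{y\}]\ge\theta$.*

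*(b) $\Pr_R[V(x,R)\text{ is open to }y]\le u_F(A,y)$.*

*(c) For any examples $e_1,\dots,e_n$ and $F_j=\{e_1,\dots,e_j\}$, we have $\sum_ju_{F_{j-1}}(e_j)\le2/\theta$.*

*Proof.* (a) With probability $\kappa^{|A|}\ge\theta$, the mask contains every feature of $A$. In that case any pattern $B\subseteq V(x,R)$ is compatible with $A$. If $(B,b)\in F$, the absence of a clash forces $b=y$.

(b) For each feature $i$, the definition of $W$ gives

$$\Pr[x_i\in W_i]=\kappa,\qquad\Pr[W_i\subseteq\{x_i\}]=\kappa,\qquad\Pr[W_i=\{x_i\}]=\kappa^2.$$

The third event is the intersection of the first two, so the first two are independent. Define $R=\{i:W_i\subseteq\{x_i\}\}$. Since $A\subseteq x$, the event $A\subseteq W$ is an intersection of events $\{x_i\in W_i\}$. Conditional on it, $R$ therefore still has the law of a random mask.

By construction, $W\subseteq V(x,R)$. So whenever $V(x,R)$ is open to $y$, so is $W$. Taking probabilities conditional on $A\subseteq W$ proves (b).

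(c) Write $e_j=(A_j,y_j)$ and fix an outcome of $W$. Suppose that $A_j\subseteq W$ and that $W$ is open to $y_j$ under $F_{j-1}$. Then adding $e_j$ raises the number of labels retrieved by $W$ from 0 to 1 or from 1 to 2. This can happen for at most two indices $j$. Taking expectations gives $\sum_j\kappa^{|A_j|}u_{F_{j-1}}(e_j)\le2$, and $\kappa^{|A_j|}\ge\theta$. ∎

Define a surrogate loss that depends only on the memory:

$$L_F(e)=\mathbf 1\{e\text{ clashes with a member of }F,\ \text{ or }\ u_F(e)>\theta/2\}.$$

**Lemma A.2 (selection and voting).** *Run steps two and three on any list $S$ of $n$ examples, with $T=\lceil8D(8sD\ln q+\ln(2/\delta'))\rceil$. They can be implemented in time $\mathrm{poly}(D,n,\ln(1/\delta'))$ so that, with probability at least $1-\delta'$, the memory $F\subseteq S$ and predictor $h$ satisfy:*

1. *$|F|\le8D$;*
2. *$u_F(e)\le\theta/2$ for every $e\in S$;*
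3. *$\ell(h;e)\le L_F(e)$ for every example $e$, whether or not it is in $S$.*

*Proof.* By Hoeffding's inequality, $O(D\ln(4n/\delta'))$ draws per estimate make all estimates accurate with probability at least $1-\delta'/2$. Assume that they are.

Every added example has novelty greater than $\theta/4$ when it is added, so Lemma A.1(c) gives item 1. A skipped example has novelty at most $\theta/2$, and an added example has novelty zero afterwards. Novelty cannot increase as $F$ grows, which gives item 2.

For item 3, condition on $F$. Let $Z_{x,y}(R)$ be $1$ if $R$ votes for $y$ on input $x$, be $-1$ if it votes for another label, and be $0$ otherwise. Then

$$\mathbb EZ_{x,y}=\Pr[Y_F(V(x,R))\subseteq\{y\}]-\Pr[V(x,R)\text{ is open to }y],$$

because the probability of retrieving no label cancels. If $L_F(A,y)=0$, Lemma A.1(a) and (b) give $\mathbb EZ_{x,y}\ge\theta/2$ for every $x\supseteq A$.

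For any pair $(x,y)$ with $\mathbb EZ_{x,y}\ge\theta/2$, Hoeffding's inequality gives

$$\Pr\Big[\sum_tZ_{x,y}(R_t)\le0\Big]\le e^{-T\theta^2/8}.$$

The votes depend on $x$ only through the at most $8sD$ features occurring in $F$. For each setting of these features, at most one label has $\mathbb EZ_{x,y}>0$. A union bound over $q^{8sD}$ settings makes all these sums positive, except with probability $\delta'/2$. A positive sum implies $h(x)=y$. ∎

## B Omitted proofs for the analysis in Section 5

### B.1 Proof for Theorem 5.1

All implied constants are absolute. We may assume $m\ge16D$, since otherwise the bound is trivial for large $C$. Let $\nu$ be the value of (1).

*The linear program.* Fix a mixture $\mu$ with $\mathrm{Err}(\mu)\le\mathrm{OPT}+1/m$. The vector $z_j=\mathbb E_{h\sim\mu}\ell(h;e_j)$ is feasible for (1). Within each group its entries are independent, lie in $[0,1]$, and have mean at most $\mathrm{OPT}+1/m$. Bernstein's inequality and a union bound over the groups give, with probability at least $1-\delta/3$,

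$$\nu\le\mathrm{OPT}+O\big(\sqrt{\mathrm{OPT}\cdot\Gamma/m}+\Gamma/m\big).\tag{2}$$

*Rounding.* Now let $z$ be the optimal solution. Under either rounding rule, two kept examples with different labels satisfy $z_j+z_l<1$. So every kept set is clash-free.

For binary labels, $e_j$ is removed with probability $z_j$. For other label sets, its removal indicator is at most $2z_j$. Thus the expected fraction removed from each group is at most $c\nu$.

Apply Lemma A.2 to each kept set with $\delta'=\delta/(3(Km+1))$. With probability at least $1-\delta/3$, all applications succeed. Each resulting memory $F$ then has $L_F=0$ on its kept set, by item 2 and the absence of clashes.

*Generalization.* Fix a group $k$ and a set $I\subseteq[Km]$ with $|I|\le8D$. Condition on the examples indexed by $I$, and let $F_I$ be the memory they form. Let $p$ be the mean of $L_{F_I}$ under $\mathsf P_k$. Let $\hat p$ be its mean over the group's sample, and $\hat p'$ its mean over the $m'\ge m/2$ examples of the group outside $I$.

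Those $m'$ examples are independent of $F_I$. The lower-tail Chernoff bound gives $p\le\hat p'+\sqrt{2pt/m'}$, except with probability $e^{-t}$. Also $\hat p'\le\hat p+8D/m$.

There are at most $K(Km+1)^{8D}$ choices of $(k,I)$. Take $t$ to be a sufficiently large multiple of $\Gamma$ and solve for $p$. With probability at least $1-\delta/3$, all choices satisfy

$$p\le\hat p+O\big(\sqrt{\hat p\,\Gamma/m}+\Gamma/m\big).\tag{3}$$

*Combining the bounds.* For each memory produced by the algorithm, $\hat p$ is at most the fraction removed from group $k$. By item 3 of Lemma A.2, $p$ bounds the robust error of its predictor on that group. Averaging (3) over the mixture and applying Jensen's inequality gives

$$\mathrm{Err}(\hat\mu)\le c\nu+O\big(\sqrt{\nu\Gamma/m}+\Gamma/m\big).$$

Substituting (2) proves the bound. When $K=1$, the largest kept set removes a fraction at most $c\nu$, so its predictor alone suffices. The running time follows from Lemma A.2 and the polynomial size of (1). ∎

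### B.2 Proof for Theorem 5.2

**Lemma B.1 (many separate contexts).** *For each $t\ge1$ there is a set $\mathcal W$ of at least $\Lambda^t/(t+1)^2$ words over $[q]$, of a common length at most $2t$, with the following property. Each word $w$ contains two sets $A_w^1,A_w^2$ of $t$ literals, and $A_w^1$ is compatible with $A_{w'}^2$ if and only if $w=w'$. For $q=2$, one can take $|\mathcal W|=\binom{2t}t$.*

*Proof.* For $0\le j\le t$, take all words of length $t+j$ with exactly $j$ symbols equal to $1$ and exactly $j$ equal to $q$. Obtain $A_w^1$ by deleting the positions equal to $q$, and $A_w^2$ by deleting those equal to $1$. These two sets are compatible.

Conversely, suppose that $A_w^1$ and $A_{w'}^2$ are compatible. Then $w_i=1$ implies $w'_i=1$, and $w'_i=q$ implies $w_i=q$. Since the counts are equal, the two words have their $1$s and their $q$s in the same places. Every other position occurs in both sets, so $w=w'$.

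The number of words is $M_j=\binom tj\binom{t+j}t(q-2)^{t-j}$, with $0^0=1$. Compute the coefficient of $z^t$ in $(1+z)^t(q-1+z)^t$ by expanding the second factor in powers of $1+z$, and again in powers of $z$. This gives

$$\sum_{j=0}^tM_j=\sum_{j=0}^t\binom tj^2(q-1)^j\ \ge\ \frac{(1+\sqrt{q-1})^{2t}}{t+1},$$

where the inequality is Cauchy–Schwarz. Choose $j$ to maximize $M_j$. For $q=2$, this is $j=t$. ∎

*Proof of the theorem.* Take $t=s-1$ and $M=|\mathcal W|$, so that $r\le M/(2m)$. Add two features $\phi,\psi$, and fix any further features to $1$. Let $\pi,\beta\in(0,1]$. For $\sigma\in\{\phi,\psi\}^{\mathcal W}$, define $\mathsf P_\sigma$ as follows.

- With probability $1-\pi$, output the all-ones input with label $1$ and annotation $\{\phi,\psi\}$.
- Otherwise, draw $w\in\mathcal W$ and $y\in\{1,2\}$ uniformly, and output the input $(w,y,y)$ with label $y$. Its pattern is $A_w^y\cup\{(\chi,y)\}$. Here $\chi=\sigma_w$ with probability $(1+\beta)/2$, and otherwise $\chi$ is the other added feature.

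The law of $(x,y)$ does not depend on $\sigma$. The first kind of example clashes with nothing. Denote the others by $(w,y,\chi)$. By Lemma B.1, their clashes form $2M$ disjoint pairs: $(w,1,\phi)$ with $(w,2,\psi)$, and $(w,1,\psi)$ with $(w,2,\phi)$. The two masses in each pair are $\pi(1\pm\beta)/(4M)$. Hence $\mathrm{OPT}=\pi(1-\beta)/2$.

For a predictor $h$, set $\hat\sigma_w=\phi$ if $h(w,1,2)=1$, and $\hat\sigma_w=\psi$ otherwise. If $\hat\sigma_w\ne\sigma_w$, then $h$ fails on the heavier member of the first pair. Therefore

$$\mathrm{Err}(h)-\mathrm{OPT}\ge\frac{\pi\beta}{2M}\,\big|\{w:\hat\sigma_w\ne\sigma_w\}\big|.$$

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ in one coordinate, their distributions have Hellinger affinity

$$\rho=1-\frac\pi M\big(1-\sqrt{1-\beta^2}\big)\ge1-\frac{\pi\beta^2}M.$$

If $\pi\beta^2\le r$, then $\rho^m\ge1/2$. The two error probabilities of any test between them then sum to at least $\rho^{2m}/2\ge1/8$. For uniform $\sigma$ and $h\sim\hat\mu$, each $\hat\sigma_w$ is thus wrong with probability at least $1/16$. The expected excess error is at least $\pi\beta/32$.

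If $r\ge\eta$, take $\beta=1$ and $\pi=\min\{1,r\}$. Otherwise, take $\pi=\eta$ and $\beta=\sqrt{r/\eta}$. Both choices have $\mathrm{OPT}\le\eta$ and give the stated bound. ∎

### B.3 Proof for Theorem 5.3

*Part 1.* Let $F$ hold the expert's answers so far, and let $y_t=f(x_t)$. For each label $y$ occurring in $F$, estimate

$$o(y)=\Pr_R[V(x_t,R)\text{ is open to }y]$$

to within $\theta/4$, with total failure probability $\delta/(2t^2)$ in round $t$. If some estimate is below $3\theta/4$, predict that label. Otherwise ask. With probability at least $1-\delta$, all estimates in all rounds are accurate.

The example $(A_t,y_t)$ clashes with nothing in $F$, since $f$ has loss zero on all these examples. By Lemma A.1(a), the retrieved labels lie in $\{y_t\}$ with probability at least $\theta$. On that event the masked input is open to every $y\ne y_t$. So $o(y)\ge\theta$ for every wrong label, and no wrong label is predicted.

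When the learner asks, $o(y_t)\ge\theta/2$. This follows from the estimate if $y_t$ occurs in $F$, and from Lemma A.1(a) if it does not. By Lemma A.1(b), the answer has novelty at least $\theta/2$. By Lemma A.1(c), there are at most $4/\theta^2=4\Lambda^s$ answers.

*Part 2.* Present the words of Lemma B.1 with $t=s$. For every labeling $(y_w)$, the examples $(A_w^{y_w},y_w)$ are clash-free, so they agree with some $f$. Earlier answers never determine the next label, and an error-free learner must ask on every word. This also proves the lower bound in part 3.

*Part 3.* We use the skew Bollobás theorem [25]: if $P_1,Q_1,\dots,P_n,Q_n$ are sets of size at most $s$, with $P_j\cap Q_j=\emptyset$ for all $j$ and $P_i\cap Q_j\ne\emptyset$ for $i<j$, then $n\le\binom{2s}s$.

Ask exactly when, for both labels $y$, the input contains a pattern $B^y$ such that $(B^y,y)$ clashes with no earlier answer. The true label always has such a pattern, so it is determined in every other round.

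For each question, record $B^1$ and $B^2$, using the expert's pattern for the true label. List the questions answered $1$ in time order, followed by those answered $2$ in reverse time order. For $i<j$ in this list, $B_i^1$ and $B_j^2$ are incompatible:

- If both answers are $1$, then $B_i^1$ was stored before $B_j^2$ was chosen.
- If both answers are $2$, then $B_j^2$ was stored before $B_i^1$ was chosen.
- Otherwise, both patterns came from the expert, with different labels.

On the other hand, $B_j^1$ and $B_j^2$ lie in the same input. Apply the theorem with $P_j=B_j^1$ and with $Q_j$ obtained from $B_j^2$ by flipping every value. ∎

### B.4 Proof for Theorem 5.4

The set of examples is countable and $\mathrm{OPT}=0$, so no two complete examples of positive probability clash. For any example $e=(B,b)$, let $\xi(e)$ be the probability that it clashes with a fresh complete example.

We estimate $\xi(e)$ using the standard inversion of random erasures, as in lossy population recovery [7]. Let $\Delta(A,B)$ count the features on which two patterns disagree. If $A'$ is the reported part of $A$, then $\Delta(A',B)$ is binomial with parameters $\Delta(A,B)$ and $\lambda$. Hence

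$$\mathbb E\big[(1-1/\lambda)^{\Delta(A',B)}\mid A\big]=0^{\Delta(A,B)}=\mathbf 1\{A,B\text{ are compatible}\}.$$

So a reported example $(A',y)$ gives the unbiased estimate $\mathbf 1\{y\ne b\}(1-1/\lambda)^{\Delta(A',B)}$ of $\xi(e)$. Its absolute value is at most $\lambda^{-s}$.

Draw $m$ reported examples as candidates, and put $\zeta=\varepsilon/(32D)$. Use $O(\lambda^{-2s}\zeta^{-2}\ln(6m/\delta))$ further examples to estimate $\xi$ for every candidate to within $\zeta$, with failure probability $\delta/3$. Keep the candidates whose estimate is at most $\zeta$. Every kept candidate has $\xi\le2\zeta$. Every candidate with no omissions has $\xi=0$ and is kept.

Apply Lemma A.2 to the kept candidates with $\delta'=\delta/3$. The lemma does not require them to be clash-free. A fresh complete example clashes with the resulting memory with probability at most $8D\cdot2\zeta=\varepsilon/2$.

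It remains to bound the probability of large novelty. Fix at most $8D$ candidate indices, and condition on the memory $F_I$ that they form. Suppose that a fresh complete example has $u_{F_I}>\theta/2$ with probability greater than $\varepsilon/2$. Then each other candidate is, independently, both complete and of novelty greater than $\theta/2$ with probability at least $\lambda^s\varepsilon/2$. The probability that some such $F_I$ has no candidate of this kind is at most

$$(m+1)^{8D}\exp\big(-(m-8D)\lambda^s\varepsilon/2\big).$$

This is at most $\delta/3$ for a suitable $m=\tilde O(D\lambda^{-s}/\varepsilon)$. By item 2 of Lemma A.2, the selected memory has no candidate of this kind. Hence $\Pr[u_F>\theta/2]\le\varepsilon/2$ and $\mathbb EL_F\le\varepsilon$. Item 3 finishes the proof. ∎

### B.5 Proofs for Corollaries 5.5 and 5.6

For Corollary 5.5, divide $[0,1]$ into $q$ equal cells. Any predictor induces one on quantized inputs by evaluation at the cell centers. A value is within $\gamma$ of its cell's center, so the quantized problem has optimum at most $\mathrm{OPT}_\gamma$. Apply Theorem 5.1 and compose its output with the quantizer, which preserves the robust loss. ∎

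For Corollary 5.6, treat $G(x)$ as the label. Then $\mathrm{OPT}=0$. By Theorem 5.1, on all but an $\varepsilon$ fraction of annotated points, $g$ returns $G(x)$ under every allowed change to $x$. On those points the target model receives the true mask and unchanged coordinates of $v$. ∎

### B.6 Discussion on the factor 2 for many labels

**Proposition B.1 (optimality of the factor 2).** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $q=2$ and $K=1$, and fix $0<\gamma<1$. No learner for arbitrary label sets, with training and prediction time $\mathrm{poly}(2^s,1/\varepsilon)$, returns on every distribution a predictor of error at most $(2-\gamma)\mathrm{OPT}+\varepsilon$ with probability $2/3$.*

*Proof.* Under these assumptions there is a constant $k$ such that no randomized polynomial-time algorithm approximates minimum vertex cover within $2-\gamma/2$ on graphs of maximum degree $k$ [26]. Take such a graph with $n$ vertices, none isolated.

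We assign a pattern to each vertex. For each of $s=\lceil3e(k+2)\ln n\rceil$ features, select every vertex independently with probability $1/(k+2)$. Selected vertices get value $1$. Vertices whose closed neighborhood contains no selected vertex get value $2$. The others omit the feature.

Adjacent vertices never disagree. Distinct nonadjacent vertices disagree on each feature with probability at least $1/(e(k+2))$. So with probability at least $1-1/n$, two distinct vertices have compatible patterns exactly when they are adjacent.

Give each vertex its own label and probability $1/n$. Then $n\cdot\mathrm{OPT}$ is the minimum size of a vertex cover, and $\mathrm{OPT}\ge1/(k+1)$. Given a predictor $h$, evaluate it on one input containing both patterns of each edge, and take the endpoints whose label it does not output. This gives a vertex cover of size at most $n\cdot\mathrm{Err}(h)$.

With $\varepsilon=\gamma/(2(k+1))$, the assumed learner yields a $(2-\gamma/2)$-approximation in time $n^{O(k)}$, a contradiction. ∎
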